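\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Collision patterns of the Vandermonde mapping]{Collision patterns and global geometry of the Vandermonde mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

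\keywords{Prony system, Vandermonde varieties, hyperbolic polynomials, Bier spheres, Whitney property.}
\subjclass[2020]{14P10, 52B05, 44A60, 94A12}

\begin{abstract}
When the amplitudes $a_i$ are known, the Prony system
\[
\sum_{i=1}^{d}a_ix_i^k=\mu_k,\qquad k=1,\dots,s,
\]
defines Arnold's Vandermonde mapping of the ordered real nodes. For positive
amplitudes its nonempty fibers are contractible, and collisions of the nodes
divide them into faces. Lien and Schabert conjectured that for equal amplitudes
these faces are arranged like the faces of a convex polytope.

We disprove the conjecture. For $a_i=1/d$, every $s\ge6919$ and \emph{every}
moment vector with a positive definite Hankel matrix, the fiber is not polytopal
once $d$ is large. This follows from a universality theorem: when $s$ and then
$d$ are large enough, any given uniform hypergraph is encoded in the collision
patterns of a face of such a fiber.

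We prove two further global results. For positive amplitudes and nodes in
$[-1,1]$, the image of the mapping has the Whitney property with constant $6s$,
in the norm dual to the total variation of polynomials; no constant below $s/2$
works for all $d$. For nonzero amplitudes of arbitrary signs, we find the exact
number of moments that determine distinct ordered nodes.
\end{abstract}

\maketitle

\section{Introduction}

Consider a spike train
\[
F(x)=\sum_{i=1}^{d}a_i\delta(x-x_i)
\]
with real nodes $x_i$ and real amplitudes $a_i$. Measuring its moments gives the
Prony system
\begin{equation}\label{eq:prony}
\sum_{i=1}^{d}a_ix_i^k=\mu_k,\qquad k=1,\dots,s.
\end{equation}
Batenkov and Yomdin \cite{BY} viewed the left-hand side as a single mapping and
examined its singularities, above all the collisions of nodes. They observed
that for known amplitudes it becomes Arnold's \emph{Vandermonde mapping}
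\[
\V:\Pi_d=\{x_1\le\dots\le x_d\}\to\RR^s,\qquad
\V(\x)=\Big(\sum_ia_ix_i,\ \dots,\ \sum_ia_ix_i^s\Big),
\]
and they proposed to use its geometry in the study of real Prony systems. The
fibers with free amplitudes were later studied in \cite{GSY}.

For positive amplitudes, the work of Arnold \cite{Ar}, Givental \cite{Gi} and
Kostov \cite{Ko} shows that $\V$ imitates a linear mapping. It is one-to-one for
$s=d$, and its nonempty fibers are contractible. For equal amplitudes and $s=d$
its image, suitably truncated, has the \emph{Whitney property}: any two points
can be joined inside it by a curve of length comparable to their distance. We
ask how far this likeness goes.

The fibers of a linear mapping on $\Pi_d$ are convex polyhedra. The fibers of
$\V$ also have faces, on which given groups of nodes collide.

\begin{problem}[Collision problem]\label{prob:faces}
Given positive amplitudes and $s<d$ moments, which collision patterns occur
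among the solutions of \eqref{eq:prony}? Are they arranged like the faces of a
convex polytope?
\end{problem}

For equal amplitudes, a fiber is the set of monic hyperbolic (real-rooted)
polynomials of degree $d$ in which the $s$ coefficients after the leading one
are prescribed. It is called a \emph{hyperbolic slice}. Lien \cite{Li} asked
whether its faces form the face lattice of a polytope, and Lien and Schabert
conjectured that they always do \cite[Conjecture 2.6]{LS}. They proved that the
dual complex of a generic slice is a shellable sphere, so that its face numbers
obey the same restrictions as those of a polytope. In the same direction, the
image of the probability simplex under the power sums has the combinatorial
structure of a cyclic polytope \cite{ABDR}.

The other two classical properties also leave questions open.

\begin{problem}\label{prob:whitney}
How does the constant in the Whitney property depend on $s$, on $d$ and on the
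amplitudes?
\end{problem}

\begin{problem}\label{prob:signs}
As noted in \cite[Section 7]{BY}, $d$ moments may fail to determine the nodes
when the known amplitudes have varying signs. How many moments are needed?
\end{problem}

Our main result answers the second question of Problem \ref{prob:faces} in the
negative. Section \ref{sec:faces} defines the faces of a fiber, and attaches a
model poset to each family of $q$-element subsets of an $r$-element set.

In Section \ref{sec:universal} we prove a universality theorem. Suppose that
$s\ge4\binom rq+4r+3$, that the Hankel matrix of $\mu$ is positive definite,
and that the amplitudes are positive, sum to one and are all small enough. Then
\emph{all} these models occur as faces of the fiber over $\mu$. The proof uses
nearly colliding pairs of nodes. As in \cite{BY}, we pass to coordinates that
stay regular at a collision. In them the Prony system is linear to leading
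order, and we show that the next term can be given arbitrary values on the
relevant finite set.

In Section \ref{sec:polytopes} we deduce that for $s\ge6919$ all such fibers
fail to be polytopal. So the conjecture of Lien and Schabert is false, for
instance for the slices through Chebyshev polynomials of large degree.

Section \ref{sec:whitney} treats Problem \ref{prob:whitney} for positive
amplitudes and nodes in $[-1,1]$. In the norm dual to the total variation of
polynomials, the best Whitney constant valid for all $d$ and all amplitudes lies
between $s/2$ and $6s$.

Section \ref{sec:signs} solves Problem \ref{prob:signs} for distinct ordered
nodes and any nonzero amplitudes. The answer is a count of sign changes along
lattice paths, and it also gives the exact H\"older exponent of the inversion.
A lemma needed in Section \ref{sec:whitney} is proved in Appendix
\ref{app:sweep}.

\section{Faces of Vandermonde varieties}\label{sec:faces}

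In Sections \ref{sec:faces}--\ref{sec:polytopes} the amplitudes are
\emph{normalized}: $a_i>0$ and $\sum a_i=1$. We put $\mu_0=1$ and
$[r]=\{1,\dots,r\}$. For a polynomial $P=\sum_{k\le s}p_kx^k$ we write
$\mu(P)=\sum p_k\mu_k$ and $F(P)=\sum a_iP(x_i)$.

\begin{defn}
The \emph{Vandermonde variety} of $\mu\in\RR^s$ is
$X(a,\mu)=\V^{-1}(\mu)\subset\Pi_d$. Its \emph{faces} are the empty set and the
sets
\[
X_I=\{\x\in X(a,\mu):\ x_i=x_{i+1}\text{ for all }i\in I\},\qquad I\subset[d-1].
\]
They form a poset $\LL(a,\mu)$ under inclusion. The variety is \emph{polytopal}
if $\LL(a,\mu)$ is isomorphic to the face lattice of a convex polytope. It is
\emph{generic} if each of its points has at least $s$ distinct nodes.
\end{defn}

For $a_i=1/d$, Newton's identities identify $\LL(a,\mu)$ with the hyperbolic
poset of \cite{LS}.

\begin{defn}
A vector $\mu\in\RR^s$ is \emph{nondegenerate} if the Hankel matrix
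$(\mu_{i+j})_{0\le i,j\le\lfloor s/2\rfloor}$ is positive definite.
\end{defn}

The moments of a probability measure are nondegenerate unless the measure is
supported on at most $\lfloor s/2\rfloor$ points.

\begin{thm}[\cite{Ar,Gi,Ko}]\label{thm:AGK}
For positive amplitudes, $X(a,\mu)$ is empty or contractible.
\end{thm}

We shall use only that $X(a,\mu)$ is connected; see also Remark
\ref{rem:connected}.

\begin{lem}\label{lem:glue}
Let $a'$ be obtained from $a$ by summing over consecutive blocks of indices.
Then $\LL(a',\mu)$ is isomorphic to the set of elements of $\LL(a,\mu)$ that lie
below a certain face.
\end{lem}

\begin{proof}
Let $X_I$ be the face on which the nodes of each block coincide. It is a copy of
$X(a',\mu)$, and every face $X_{I'}\subset X_I$ equals $X_{I\cup I'}$.
\end{proof}

Next we define the models. Identify $S\subset[r]$ with the vertex $\one_S$ of
the cube $[0,1]^r$. The nonempty faces of the cube are then the intervals
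$[A,B]=\{S:A\subset S\subset B\}$.

\begin{defn}
Let $2\le q\le r-2$, and let $\HH$ be any family of $q$-element subsets of
$[r]$. Put
\[
K_\HH=\{S\subset[r]:|S|<q\}\cup\HH .
\]
The \emph{Bier poset} $\BB(\HH)$ consists of the empty set and the faces $[A,B]$
with $A\in K_\HH$ and $B\notin K_\HH$, ordered by inclusion.
\end{defn}

Since $K_\HH$ is closed under taking subsets, these are exactly the faces that
have vertices both inside and outside $K_\HH$. The poset $\BB(\HH)$ is dual to
the face lattice of the Bier sphere of $K_\HH$; see \cite{BPSZ,Mat}.

\begin{example}
$\BB(\emptyset)$ is the face lattice of the section of the cube by the
hyperplane $t_1+\dots+t_r=q-\frac12$.
\end{example}

\section{Near collisions and universality}\label{sec:universal}

Fix $2\le q\le r-2$ and put $M=\binom rq$.

\begin{thm}\label{thm:universal}
Let $s\ge4M+4r+3$, and let $\Omega\subset\RR^s$ be a compact set of
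nondegenerate vectors. There is $\delta_0>0$ with the following property. If
$\mu\in\Omega$, and $a$ is normalized with $\max a_i\le\delta_0$, then for every
family $\HH$ of $q$-element subsets of $[r]$ the variety $X(a,\mu)$ has a face
whose poset of faces is isomorphic to $\BB(\HH)$.
\end{thm}

We derive this from a statement about one well-chosen vector of amplitudes.

\begin{prop}\label{prop:local}
Let $s\ge4M+4r+3$, let $\mu\in\RR^s$ be nondegenerate, and let $\HH$ be given.
There is a normalized $a^*\in\RR^{s+r-1}$ such that
$\LL(a',\mu')\cong\BB(\HH)$ for all normalized $a'$ near $a^*$ and all $\mu'$
near $\mu$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Fix $\mu\in\Omega$ and $\HH$. Cut the sequence $a$ at the places where its
partial sums first reach those of $a^*$. If $\max a_i$ is small, the blocks are
nonempty and their sums form a vector $a'$ close to $a^*$. By Lemma
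\ref{lem:glue} and Proposition \ref{prop:local}, the conclusion for $\HH$ holds
on a neighborhood of $\mu$, with a single $\delta_0$. There are finitely many
families $\HH$, and $\Omega$ is compact.
\end{proof}

The rest of this section proves Proposition \ref{prop:local}. The signal will
have $r$ \emph{light} nodes and $s-1$ \emph{heavy} ones. Each light node slides
between two heavy nodes, and this produces a cube $[0,1]^r$. The first $s-1$
equations determine the heavy nodes, and the last equation cuts out a
hypersurface in the cube. Among the heavy nodes there are $M$ nearly colliding
pairs. Their amplitudes decide on which side of the hypersurface each vertex
$\one_S$, $|S|=q$, lies.

\subsection{A representation of the moments}

Put $g=\lfloor s/2\rfloor+1$. If $s$ is even, choose $\mu_{s+1}$ arbitrarily, so
that $\mu_0,\dots,\mu_{2g-1}$ are defined. The Hankel matrix is positive
definite, so Gaussian quadrature \cite{KS} represents these moments by $g$
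distinct real nodes with positive amplitudes. At this solution the Jacobian of
the full Prony system is a confluent Vandermonde matrix times an invertible
diagonal matrix. Hence nearby moments have nearby representations.

Choose $x_0$ so that all the Gaussian nodes lie to the left of $x_0-1$. Then
take the following additional points:
\begin{itemize}
\item distinct points $\xi_1,\dots,\xi_M$ in $(x_0-1,x_0)$;
\item the $2r$ endpoints of the intervals $I_j=x_0+[8^j,2\cdot8^j]$, $j\in[r]$;
\item $s-1-2M-2r-g$ distinct points in $(x_0,x_0+1)$.
\end{itemize}
The last number is nonnegative because $s\ge4M+4r+3$. Give each additional point
a small amplitude $\rho>0$, subtract the resulting moments, and represent the
remainder by $g$ nodes, still to the left of $x_0-1$. We obtain
\begin{equation}\label{eq:rep}
\mu(P)=\sum_{i=1}^{s-1-2M}\alpha_iP(w_i)+\rho\sum_{l=1}^{M}P(\xi_l),
\qquad\deg P\le s,
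\end{equation}
where $\alpha_i>0$ and the $w_i$ are all the points other than the $\xi_l$.
Define
\[
Q(x)=\pm\prod_i(x-w_i)\prod_l(x-\xi_l)^2,\qquad\deg Q=s-1.
\]
The polynomial $Q$ has no zeros inside $I_j$, and exactly two simple zeros
separate the interiors of $I_j$ and $I_{j+1}$. So we may choose the sign to make
$Q$ positive inside every $I_j$. Let $R$ be a primitive of $Q$, and put
\[
\theta_j=\Big(\int_{I_j}Q\,dx\Big)^{-1},\qquad z_j(\tau)=x_0+8^j(1+\tau).
\]
Thus $z_j$ maps $[0,1]$ onto $I_j$.

\subsection{An interpolation lemma}

For $t\in[0,1]^r$ and $l\in[M]$ let
\begin{equation}\label{eq:y}
y_l(t)=-\frac{4}{\rho\,Q''(\xi_l)}\sum_{j=1}^{r}\theta_j
\int_{z_j(0)}^{z_j(t_j)}\frac{Q(x)}{x-\xi_l}\,dx .
\end{equation}
Here $Q''(\xi_l)\ne0$, since $\xi_l$ is a zero of order exactly two. The number
$y_l(t)$ will turn out to be the change in the rescaled variance of the $l$-th
pair caused by moving the light nodes.

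\begin{lem}\label{lem:interp}
There are numbers $v_l^0>\max_t|y_l(t)|$ and $\kappa_l\in\RR$ such that the
function
\[
\Gamma(t)=\frac\rho6\sum_{l=1}^{M}\kappa_l\,Q''(\xi_l)\,
\big(v_l^0+y_l(t)\big)^{3/2}
\]
satisfies $\Gamma(\one_S)=-1$ for $S\in\HH$, and $\Gamma(\one_S)=1$ for all other
$q$-element sets $S$.
\end{lem}

\begin{proof}
Fix $l$. Up to a nonzero factor independent of $S$, the number $y_l(\one_S)$
equals $\sum_{j\in S}e_j$, where $e_j$ is the mean of $1/(x-\xi_l)$ with respect
to the probability density $\theta_jQ$ on $I_j$. We have
$8^{-j}/3\le e_j\le8^{-j}$, and therefore
\[
\sum_{k>j}e_k<8^{-j}/7<e_j .
\]
So the numbers $y_l(\one_S)$ are pairwise distinct.

It follows that the $M$ functions $v\mapsto(v+y_l(\one_S))^{3/2}$, $|S|=q$, are
linearly independent on the half-line $v>\max_t|y_l(t)|$. Indeed, expand a
linear relation with coefficients $c_S$ at $v=\infty$. No binomial coefficient
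$\binom{3/2}{k}$ vanishes, so $\sum_Sc_S\,y_l(\one_S)^k=0$ for all $k\ge0$, and
hence $c_S=0$.

Thus, for each $l$, the vectors $\big((v+y_l(\one_S))^{3/2}\big)_{|S|=q}$ span
$\RR^M$ as $v$ runs over this half-line. Choose $v_1^0,v_2^0,\dots$ in turn so
that each new vector lies outside the span of the earlier ones. This gives a
basis of $\RR^M$, and the $\kappa_l$ are found from a nonsingular linear system.
\end{proof}

This lemma adapts the standard argument for interpolation by ridge functions
with a non-polynomial profile; see \cite{Pi}.

\subsection{The signal and its coordinates}

Let $\chi$ be the linear functional on polynomials of degree at most $s$ that
vanishes in degrees below $s$ and has $\chi(R)=1$. There are at least $g$ points
$w_i$, and $2g\ge s+1$. So the functionals $P(w_i)$ and $P'(w_i)$ span the whole
dual space, and we can choose real $\beta_i,\gamma_i$ with
\begin{equation}\label{eq:offset}
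\sum_i\big(\beta_iP(w_i)+\gamma_iP'(w_i)\big)
=-\frac\rho2\sum_lv_l^0P''(\xi_l)-\sum_j\theta_jP(z_j(0))-q\,\chi(P)
\end{equation}
whenever $\deg P\le s$. Choose also $\lambda_l>0$ with
$\lambda_l-\lambda_l^{-1}=\kappa_l$.

Let $\e>0$ be small. Our signal $F$ depends on the variables
$u=(b,c,v)\in\RR^{s-1-2M}\times\RR^M\times(0,\infty)^M$ and $t\in\RR^r$. It has
three kinds of nodes.
\begin{enumerate}
\item For each $i$ there is a node at $w_i+\e^2(b_i+\gamma_i)/\alpha_i$, with
amplitude $\alpha_i+\e^2\beta_i$.
\item For each $l$ there is a pair of nodes at
\[
\xi_l+\e^2c_l-\e\sqrt{v_l}\,\lambda_l^{-1}\qquad\text{and}\qquad
\xi_l+\e^2c_l+\e\sqrt{v_l}\,\lambda_l,
\]
with amplitudes $\rho\lambda_l^2/(1+\lambda_l^2)$ and $\rho/(1+\lambda_l^2)$,
respectively.
\item For each $j$ there is a node at $\zeta_j=(1-t_j)w_j^-+t_jw_j^+$, with
amplitude $\e^2\theta_j$. Here $w_j^-$ and $w_j^+$ are the nodes of the first
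kind that come from the left and right endpoints of $I_j$.
\end{enumerate}
The $s-1$ nodes of the first two kinds are the heavy nodes, and the $\zeta_j$
are the light nodes. The amplitudes do not depend on $(u,t)$. They sum to one,
by \eqref{eq:rep} and \eqref{eq:offset} with $P=1$.

Regarded as a probability distribution, the $l$-th pair has mean
$\xi_l+\e^2c_l$, variance $\e^2v_l$, and third central moment
$\e^3\kappa_lv_l^{3/2}$. Its contribution to $F(P)$ is therefore
\[
\rho\Big[P(\xi_l)+\e^2\Big(c_lP'(\xi_l)+\frac{v_l}2P''(\xi_l)\Big)
+\frac{\e^3}6\kappa_lv_l^{3/2}P'''(\xi_l)\Big]+O(\e^4).
\]
So $c_l$ and $v_l$ play the role of the finite-difference coordinates of
\cite{BY}: in the limit they multiply derivatives of a $\delta$-function.

Put $E_\e(u,t;P)=\e^{-2}(F(P)-\mu(P))$. Expanding the other contributions and
using \eqref{eq:rep} and \eqref{eq:offset}, we get
\begin{equation}\label{eq:E}
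\begin{aligned}
E_\e(u,t;P)={}&\sum_ib_iP'(w_i)
+\rho\sum_l\Big(c_lP'(\xi_l)+\frac{v_l-v_l^0}{2}P''(\xi_l)\Big)\\
&+\sum_j\theta_j\big(P(z_j(t_j))-P(z_j(0))\big)-q\,\chi(P)\\
&+\frac{\e\rho}{6}\sum_l\kappa_lv_l^{3/2}P'''(\xi_l)+O(\e^2).
\end{aligned}
\end{equation}
The function $E_\e$ is a polynomial in $\e,b,c,t$ and the $\sqrt{v_l}$. Hence
the remainder is $O(\e^2)$, together with its derivatives in $(u,t)$, on compact
sets where all $v_l>0$.

\subsection{Elimination of the heavy nodes}

Consider the $s-1$ equations
\begin{equation}\label{eq:lower}
E_\e(u,t;x^k)=0,\qquad k=1,\dots,s-1.
\end{equation}
For $\e=0$ they are affine in $u$, and their linear part does not depend on $t$.
This linear part is invertible. Indeed, if $P'(w_i)=P'(\xi_l)=P''(\xi_l)=0$ for
all $i$ and $l$, then $Q$ divides $P'$, which forces $P'=0$ when $\deg P<s$.

Let $u_0(t)$ be the solution for $\e=0$. Taking $P'=Q/(x-\xi_l)$ in
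\eqref{eq:E} and comparing with \eqref{eq:y}, we find that its $v$-components
are
\[
v_l=v_l^0+y_l(t)>0,\qquad t\in[0,1]^r.
\]
Choose $\eta>0$ so that all $v_l$ are positive on the compact set
\[
\mathcal U=\{(u,t):\ t\in[0,1]^r,\ |u-u_0(t)|\le\eta\}.
\]
For all small $\e>0$ the following statements hold.
\begin{enumerate}
\item[(a)] The amplitudes are positive. On $\mathcal U$ the heavy nodes are
distinct, their order is constant, and $w_j^-<w_j^+$ are neighbors among them.
\item[(b)] For each $t\in[0,1]^r$, the system \eqref{eq:lower} has exactly one
solution $u(t)$ with $(u(t),t)\in\mathcal U$. This solution is smooth in $t$,
and $|u(t)-u_0(t)|<\eta$.
\item[(c)] Along this solution, the matrix $(\partial\zeta_j/\partial t_k)$ is
strictly diagonally dominant.
\item[(d)] The function $h(t)=E_\e(u(t),t;R)$ is negative at the vertices
$S\in K_\HH$ and positive at all other vertices of the cube.
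\end{enumerate}

Statement (a) is clear. Statement (b) holds because on $\mathcal U$ the system
\eqref{eq:lower} is a small $C^1$ perturbation of an invertible affine system in
$u$. For the same reason $u(t)=u_0(t)+O(\e)$ in $C^1$. The matrix in (c) is then
$\operatorname{diag}(8^j)+O(\e^2)$.

To check (d), put $P=R$ in \eqref{eq:E}. The first line vanishes identically in
$u$, because $R'=Q$. Since $R'''=Q''$, what remains is
\[
h(\one_S)=|S|-q+\e\,\Gamma(\one_S)+O(\e^2).
\]
Now (d) follows from Lemma \ref{lem:interp}.

Fix such an $\e$, and let $a^*$ be the vector of amplitudes, listed in the order
of the nodes. Replace $(a^*,\mu)$ by a nearby pair $(a',\mu')$ with $a'$
normalized, and keep the same formulas for the positions of the nodes. This
changes $E_\e$ by an arbitrarily small amount in $C^1(\mathcal U)$, so (a)--(d)
remain true. From now on $F$, $u(t)$ and $h$ refer to $(a',\mu')$.

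\subsection{The faces}

\begin{lem}\label{lem:nocrit}
The restriction of $h$ to the relative interior of a face of the cube of
positive dimension has no critical points.
\end{lem}

\begin{proof}
Let $t^*$ be such an interior point, and let $J=\{j:0<t_j^*<1\}$. Let $\tilde Q$
be the polynomial of degree $s-1$ that has the leading coefficient of $Q$ and
vanishes at the heavy nodes for $t=t^*$. Let $\tilde R$ be its primitive.

We have $\deg(\tilde R-R)<s$, and the moments of order below $s$ are constant
along $u(t)$. So $\e^2h$ differs from $F(\tilde R)$ by a constant. At $t^*$ the
polynomial $\tilde Q$ vanishes at every node except the $\zeta_j$ with $j\in J$.
Denoting the amplitude of $\zeta_j$ by $\hat a_j$, we get
\[
\e^2\frac{\partial h}{\partial t_k}(t^*)
=\sum_{j\in J}\hat a_j\,\tilde Q(\zeta_j)\,\frac{\partial\zeta_j}{\partial t_k},
\qquad k\in J.
\]
The numbers $\hat a_j\tilde Q(\zeta_j)$ are nonzero by (a), and the matrix
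$(\partial\zeta_j/\partial t_k)_{j,k\in J}$ is invertible by (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Let $Z=\{t\in[0,1]^r:h(t)=0\}$. It is compact, and it is nonempty by (d). The
node vectors with coordinates $(u(t),t)$, $t\in Z$, form a compact subset $X'$
of $X(a',\mu')$.

This subset is also open in $X(a',\mu')$. Indeed, near $X'$ the variables
$(u,t)$ are coordinates on the space of nodes: the heavy nodes determine $u$,
and then the light nodes determine $t$. A point of $X(a',\mu')$ close to $X'$
has $t\in[0,1]^r$, since its nodes are ordered. It also has
$|u-u_0(t)|<\eta$. By (b) it has $u=u(t)$, and the last moment equation gives
$h(t)=0$. Theorem \ref{thm:AGK} now shows that $X'=X(a',\mu')$.

By (a), the only collisions on this variety are $t_j=0$ and $t_j=1$. Its faces
are therefore the intersections of $Z$ with the faces of the cube. By Lemma
\ref{lem:nocrit}, the maximum and the minimum of $h$ on a face of the cube are
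attained at vertices. So, by (d), a nonempty face of the cube meets $Z$ exactly
when it belongs to $\BB(\HH)$. In that case $h$ takes both signs on the relative
interior of the face, so $Z$ meets this interior. Consequently, intersection
with $Z$ is an isomorphism of posets from $\BB(\HH)$ onto $\LL(a',\mu')$.
\end{proof}

\section{Non-polytopal hyperbolic slices}\label{sec:polytopes}

\begin{thm}\label{thm:nonpoly}
Let $s\ge6919$, and let $\Omega\subset\RR^s$ be a compact set of nondegenerate
vectors. There is $\delta_0>0$ such that $X(a,\mu)$ is not polytopal whenever
$\mu\in\Omega$ and $a$ is normalized with $\max a_i\le\delta_0$.
\end{thm}

It is known that most Bier spheres are not polytopal \cite{BPSZ,Mat}. This rests
on the method of Goodman and Pollack \cite{GP} for counting polytopes. To get an
explicit value of $s$, we give a direct version of that argument.

\begin{lem}\label{lem:minors}
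Suppose that $\BB(\HH)$ is the face lattice of a polytope. Then there is a real
$r\times r$ matrix $W$ whose principal minors $\det W_S$, $|S|=q$, are nonzero,
with one sign for $S\in\HH$ and the opposite sign for $S\notin\HH$.
\end{lem}

\begin{proof}
The polytope has dimension $r-1$. Its $2r$ facets correspond to the facets of
the cube. Its vertices correspond to the edges $[S,S\cup\{j\}]$ with
$S\in K_\HH$ and $S\cup\{j\}\notin K_\HH$, which we call \emph{crossing edges}.
Each vertex lies on exactly $r-1$ facets.

Let $f_j^1\ge0$ and $f_j^0\ge0$ be affine inequalities that define the facets
corresponding to $t_j=0$ and $t_j=1$, respectively. The vectors of values
$(f_j^0,f_j^1)_{j\in[r]}$ span an $r$-dimensional subspace of $\RR^{2r}$. Write
this subspace as the kernel of an $r\times2r$ matrix with columns $g_j^0,g_j^1$.
Put
\[
\Delta(S)=\det\big(g_1^{\one_S(1)},\dots,g_r^{\one_S(r)}\big).
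\]

Consider the vertex given by a crossing edge $[S,S\cup\{j\}]$. The $r-1$ facet
functions that vanish there are linearly independent, and the other $r+1$ are
positive there. Hence the corresponding $r+1$ columns, namely
\[
g_j^0,\quad g_j^1,\quad g_i^{\one_S(i)}\ \ (i\ne j),
\]
satisfy exactly one linear relation up to scale, and its coefficients are
positive. In particular, any $r$ of them are independent, and $\Delta(S)$ and
$\Delta(S\cup\{j\})$ are nonzero with opposite signs. Label the vertex by the
sign of $\Delta(S)$.

Adjacent vertices of the polytope have the same label. Their crossing edges lie
in one square of the cube, and the claim is clear if the edges share an
endpoint. Otherwise the edges are $[S,S\cup\{j\}]$ and
$[S\cup\{i\},S\cup\{i,j\}]$. Modulo the $r-2$ columns $g_k^{\one_S(k)}$ with
$k\ne i,j$, both $g_i^0$ and $g_i^1$ are then combinations of $g_j^0$ and
$g_j^1$ with negative coefficients. So $\Delta(S)$ and $\Delta(S\cup\{i\})$ are
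negative multiples of the same determinant, and have the same sign.

The graph of a polytope is connected, so all labels agree. Every $q$-element set
is an endpoint of a crossing edge. Thus $\Delta$ has one sign on $\HH$ and the
opposite sign on the other $q$-element sets. Perturb the columns slightly, keeping
these signs, so that the matrix $C=(g_1^0,\dots,g_r^0)$ is invertible. Then
$W=C^{-1}(g_1^1,\dots,g_r^1)$ satisfies $\det W_S=\Delta(S)/\det C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonpoly}]
Take $r=13$ and $q=6$. Then $M=1716$ and $4M+4r+3=6919$.

Warren's theorem \cite{Wa} states that $M$ real polynomials of degree at most
$q$ in $n\le M$ variables take at most $(4eqM/n)^n$ sign vectors in
$\{-1,1\}^M$. Apply it to the principal minors of order $6$, which are
polynomials in $n=169$ variables. We have $4eqM/n<663<2^{9.4}$. By Lemma
\ref{lem:minors}, the number of families $\HH$ for which $\BB(\HH)$ is the face
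lattice of a polytope is at most
\[
2\cdot2^{9.4\cdot169}<2^{1590}.
\]
There are $2^{1716}$ families in all. So by Theorem \ref{thm:universal} the
variety $X(a,\mu)$ has a face whose poset is not the face lattice of a polytope.
Every face of a polytope is a polytope, and hence $X(a,\mu)$ is not polytopal.
\end{proof}

\begin{cor}
Let $s\ge6919$. For each $d$ let $f_d$ be a monic hyperbolic polynomial of
degree $d$. Suppose that the vector of normalized power sums of its roots,
$\big(\frac1d\sum_ix_i^k\big)_{k=1}^s$, tends to a nondegenerate limit. Then for
all large $d$ the hyperbolic slice through $f_d$ with $s$ prescribed
coefficients is not polytopal. Moreover, for all large $d$ there are generic
slices that are not polytopal. In particular, Conjecture 2.6 of \cite{LS} is
false.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:nonpoly} with $a_i=1/d$, taking for $\Omega$ a small
closed ball around the limit. For fixed $d$, the vectors $\mu$ with a
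non-generic fiber lie in finitely many polynomial images of $\RR^{s-1}$. They
therefore form a set of measure zero.
\end{proof}

\begin{example}
The corollary applies to the monic Chebyshev polynomials, whose roots are
asymptotically distributed according to the arcsine law.
\end{example}

\begin{rem}
For $2\le s\le4$, the dual complex of a generic slice is a simplicial sphere
\cite{LS} of dimension $d-s-1$ with at most $(d-s)+3$ vertices. It is therefore
polytopal, by Mani's theorem \cite{Man}. We do not decide the cases
$5\le s\le6918$, and we have not estimated how large $d$ must be.
\end{rem}

\section{The constant in the Whitney property}\label{sec:whitney}

We now turn from the fibers of $\V$ to its image. Kostov \cite{Ko} proved the
Whitney property for hyperbolic polynomials whose roots have mean zero and
bounded variance. We bound the nodes instead, and consider
\[
D=\V\big(\Pi_d\cap[-1,1]^d\big).
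\]
On $\RR^s$ we use the norm dual to the total variation of polynomials:
\[
\|\nu\|=\max\Big\{\sum_{k=1}^sp_k\nu_k:\ P=\sum_{k=1}^sp_kt^k,\ \
\int_{-1}^1|P'|\,dt\le1\Big\}.
\]

\begin{thm}\label{thm:whitney}
For all $d$ and $s$ and all positive amplitudes, any two points $\mu,\mu'\in D$
can be joined in $D$ by a curve of length at most $6s\|\mu-\mu'\|$. For $d=1$
the factor $6s$ cannot be replaced by a number smaller than $s/2$.
\end{thm}

Call the partial sums $A_i=a_1+\dots+a_i$, $0\le i\le d$, the \emph{levels}, and
let $G_\x(t)=\sum_{x_i\le t}a_i$. For a bounded function $f$ on $[-1,1]$, define
$Jf\in\RR^s$ by $(Jf)_k=-k\int f(t)\,t^{k-1}dt$. Integration by parts gives
\begin{equation}\label{eq:parts}
\V(\x)-\V(\y)=J(G_\x-G_\y).
\end{equation}

\begin{lem}\label{lem:length}
Let $f_\tau(t)$ be monotone in $\tau$ for each $t$, with total change at most
$C$. Then the curve $\tau\mapsto Jf_\tau$ has length at most $2sC$.
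\end{lem}

\begin{proof}
Let $\deg P\le s$ and $\int|P'|\le1$. Then $P'(\cos\phi)\sin\phi$ is a
combination of $\sin\phi,\dots,\sin s\phi$ with coefficients of modulus at most
$2/\pi$. Hence
\[
|P'(t)|\le\omega(t):=\frac{2s}{\pi\sqrt{1-t^2}} .
\]
So $\|Jf\|\le\int|f|\,\omega$. Sum this over the increments of $f_\tau$, and use
$\int\omega=2s$.
\end{proof}

\begin{lem}\label{lem:sweep}
Let $[-1,1]$ be divided into intervals $E_1,\dots,E_p$, each with one marked
endpoint. Let $h$ be a bounded function with $Jh=0$ that is positive, negative
or identically zero on each $E_i$. Then there is a decreasing family of sets
$U_\tau\subset[-1,1]$, $0\le\tau\le2$, of measure $2-\tau$, with the following
properties. Each $E_i\setminus U_\tau$ is an interval, possibly empty, adjacent
to the marked endpoint, and $J(h\one_{U_\tau})=0$ for all $\tau$.
\end{lem}

The proof is given in Appendix \ref{app:sweep}.

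\begin{proof}[Proof of Theorem \ref{thm:whitney}]
Let $\mu=\V(\x)$, $\mu'=\V(\y)$ and $\e=\|\mu-\mu'\|$. By the Hahn--Banach
theorem there is a function $f$ with $|f|\le\e$ and $Jf=\mu-\mu'$. If $P$ attains
the norm of $\mu-\mu'$, then $f=-\e\operatorname{sign}P'$ almost everywhere. So
we may take $f$ to be a step function. Put
\[
h=G_\x-G_\y-f,\qquad\text{so that }Jh=0 .
\]

\emph{The first arc.} For a level $A$, let $A^-$ and $A^+$ be the smallest and
the largest level in $[A-\e,A+\e]$. The pointwise median of $(G_\x)^-$, $G_\y$
and $(G_\x)^+$ is nondecreasing, and its values are levels. So on $(-1,1)$ it
equals $G_\z$ for some $\z\in\Pi_d\cap[-1,1]^d$. The function $G_\z$ lies between
$G_\x$ and $G_\y$, and $|G_\z-G_\x|\le\e$. Also, $G_\z=G_\y$ wherever
$|G_\x-G_\y|\le\e$.

Move the nodes along the segment from $\x$ to $\z$. Both vectors are ordered, so
all nodes that cross a given point $t$ cross it in the same direction. By Lemma
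\ref{lem:length}, the image of the segment has length at most $2s\e$.

\emph{The second arc.} Put $\sigma=G_\z-G_\y$. Then $|\sigma-h|\le2\e$. Where
$\sigma\ne0$ we have $|G_\x-G_\y|>\e$, so that $h$ has the same sign as $\sigma$.

Divide $[-1,1]$ as follows. Take the maximal intervals where $\sigma>0$, marked
at the left end, and the maximal intervals where $\sigma<0$, marked at the right
end. Cut the remainder into intervals where $h$ is constant, and mark them
arbitrarily. Let $U_\tau$ be given by Lemma \ref{lem:sweep}, and set
\[
G_\tau=G_\y+\sigma\one_{U_\tau}.
\]

The values of $G_\tau$ are levels, and we claim that $G_\tau$ is nondecreasing in
$t$. Inside an interval of the partition it follows first the smaller and then
the larger of $G_\y$ and $G_\z$. At a common endpoint $t$ of two intervals,
$\sigma$ does not have the same strict sign on both sides. Therefore
\[
\max(G_\y,G_\z)(t-0)\le\min(G_\y,G_\z)(t+0),
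\]
which proves the claim.

So $G_\tau=G_{\x(\tau)}$ almost everywhere, for some
$\x(\tau)\in\Pi_d\cap[-1,1]^d$. The path $\x(\tau)$ goes from $\z$ to $\y$. It is
continuous, because $\int|G_{\x'}-G_{\x''}|=\sum a_i|x_i'-x_i''|$ for ordered
vectors. Finally,
\[
\V(\x(\tau))-\mu'=J(\sigma\one_{U_\tau})=J\big((\sigma-h)\one_{U_\tau}\big).
\]
By Lemma \ref{lem:length} this arc has length at most $4s\e$. The two arcs
together have length at most $6s\e$.

\emph{The lower bound.} Let $d=1$; by scaling we may take $a_1=1$. Then $D$ is
the arc $\V(t)=(t,\dots,t^s)$, and its endpoints are at distance $1$. Let $K$ be
the reproducing kernel of the polynomials of degree below $m=\lceil s/2\rceil$ in
$L^2[-1,1]$. Testing the norm with $P'=K(\cdot,t)^2/K(t,t)$ gives
$\|\V'(t)\|\ge K(t,t)$. So the arc has length at least $\int K(t,t)\,dt=m$.
\end{proof}

\begin{rem}\label{rem:connected}
For $\e=0$ this proof joins $\x$ to $\y$ inside a fiber of $\V$. After rescaling
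the nodes, it gives the connectedness that we used in Section
\ref{sec:universal}.
\end{rem}

\section{Amplitudes of varying signs}\label{sec:signs}

Now let $a_1,\dots,a_d$ be any nonzero real numbers. We keep the notation $A_i$,
$G_\x$ and $\|\cdot\|$. Formula \eqref{eq:parts} remains true, and it holds for
arbitrary real nodes if the integrals are taken over $\RR$.

\begin{defn}
Consider the lattice paths from $(0,0)$ to $(d,d)$ with steps $(1,0)$ and
$(0,1)$. Along each path, write down the numbers $A_i-A_j$ at its points $(i,j)$,
and delete the zeros. Let $N(a)$ be one plus the largest number of sign changes
in such a sequence.
\end{defn}

Clearly $N(a)\le2d-1$. The number $N(a)$ can be computed in $O(d^2)$ operations,
by recursion over the point $(i,j)$ and the last sign seen.

\begin{thm}\label{thm:signs}
Let all the amplitudes be nonzero, and put $N=N(a)$.
\begin{enumerate}
\item The mapping $\V$ is one-to-one on $\{x_1<\dots<x_d\}$ if and only if
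$s\ge N$.
\item If $s\ge N$, then for all $\x,\y\in\Pi_d\cap[-1,1]^d$,
\[
\int|G_\x-G_\y|\,dt\le C(a)\,\|\V(\x)-\V(\y)\|^{1/N}.
\]
The exponent $1/N$ cannot be increased, however large $s$ is.
\end{enumerate}
\end{thm}

The sufficiency in (1) is the classical sign-change argument of moment theory
\cite{KS}. The main point is that the resulting bound is attained for every
vector of amplitudes.

\begin{proof}
\emph{Uniqueness.} Let $\sigma=G_\x-G_\y$. As $t$ grows, the pair
\[
\big(\#\{i:x_i\le t\},\ \#\{j:y_j\le t\}\big)
\]
runs through some of the points of a lattice path. So $\sigma$ has $k\le N-1$
sign changes. There is a monic polynomial $T$ of degree $k$, with zeros at the
sign changes, such that
\begin{equation}\label{eq:signT}
\Big|\int\sigma T\,dt\Big|=\int|\sigma T|\,dt .
\end{equation}
If $\x\ne\y$ and each has distinct nodes, then $\sigma\ne0$. In that case
\eqref{eq:parts} and \eqref{eq:signT} give $\V(\x)\ne\V(\y)$ for $s\ge N$.

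\emph{Stability.} Let the nodes lie in $[-1,1]$, and let $L$ be the measure of
the support of $\sigma$. Let $c$ be the least nonzero value of $|A_i-A_j|$. On at
least half of the support, the distance to every zero of $T$ is at least
$L/(4N)$. So the right-hand side of \eqref{eq:signT} is at least
$c\,(L/(4N))^N$. The left-hand side is at most $2^N\|\V(\x)-\V(\y)\|$, since
$\int_{-1}^1|T|\le2^N$. As $\int|\sigma|\le L\max|A_i-A_j|$, the inequality in
(2) follows.

\emph{Sharpness.} Put $k=N-1$. We construct $\x\ne\y$, each with distinct nodes,
whose first $k$ moments agree. This is trivial for $k=0$, so let $k\ge1$.

We claim that for any nonzero $c_0,\dots,c_k$ of alternating signs there are
points $-1=u_0<u_1<\dots<u_{k+1}=1$ with
\begin{equation}\label{eq:alt}
\sum_{j=0}^{k}c_j\int_{u_j}^{u_{j+1}}t^i\,dt=0,\qquad i=0,\dots,k-1.
\end{equation}
We may assume $c_0>0$. The admissible vectors $(c_j)$ then form a convex set.
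For $c_j=(-1)^j$ there is the classical solution $u_j=-\cos\frac{j\pi}{k+1}$,
given by the sign of the Chebyshev polynomial of the second kind.

The Jacobian of \eqref{eq:alt} with respect to $u_1,\dots,u_k$ is
$\big((c_{j-1}-c_j)u_j^i\big)$, which is invertible. So solvability is an open
condition on $(c_j)$. It is also a closed condition. If an interval collapsed in
a limit of solutions, we would obtain a nonzero step function with fewer than
$k$ sign changes, orthogonal to all polynomials of degree below $k$. This is
impossible, as in \eqref{eq:signT}. The claim follows.

Now take a lattice path with $k$ sign changes, and let $e_1,\dots,e_{2d-1}$ be
the values of $A_i-A_j$ at its interior points. Any points $t_1<\dots<t_{2d}$
define a pair $\x\ne\y$: assign $t_p$ to $\x$ if the $p$-th step is $(1,0)$, and
to $\y$ otherwise. For this pair, $\sigma=e_p$ on $(t_p,t_{p+1})$.

Choose an alternating subsequence $c_0,\dots,c_k$ of the $e_p$, and solve
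\eqref{eq:alt}. Insert each omitted value $e_p$ in its place, on an interval of
small length $\eta>0$. Since the Jacobian is invertible, a small change of
$u_1,\dots,u_k$ restores the $k$ equations. This gives the required pair, and
completes the proof of (1).

Finally, multiply the nodes of this pair by $\lambda\to0$. Then $\int|\sigma|$
is proportional to $\lambda$, while the difference of the moment vectors is
$O(\lambda^N)$. So the exponent in (2) is the best possible.
\end{proof}

\begin{example}
We always have $N(a)\ge d$, since an open set in $\RR^d$ has no continuous
injection into a space of lower dimension. For positive amplitudes, $A_i-A_j$ has
the sign of $i-j$. Each sign change then requires a visit to the diagonal, so
$N(a)=d$, in agreement with Arnold's theorem.

For $a_i=\pm1$, the case studied in \cite{GR}, each sign change passes through a
zero at an even step, and again $N(a)=d$.

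For $a=(2,-3,2)$, the path through $(3,0)$ gives the sequence $2,-1,1,-1,2$, so
$N(a)=5=2d-1$. Here one needs moments of as high an order as in the full Prony
problem, although the amplitudes are known.
\end{example}

\appendix

\section{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}

We use the following fact twice: a nonzero function $f$ with $Jf=0$ has at least
$s$ sign changes. This follows as in \eqref{eq:signT}.

Cut each $E_i$ into cells of length at most $\eta$. We consider functions
$\lambda:[-1,1]\to[0,1]$ that are constant on the cells and have the following
form on each $E_i$. Starting from the marked endpoint, there come cells with
$\lambda=0$, then at most one cell with $0<\lambda<1$, and then cells with
$\lambda=1$. The first cell of $E_i$ with $\lambda>0$, if there is one, is called
\emph{active}.

Start with $\lambda=1$. While $\lambda\ne0$, we lower $\lambda$ continuously on
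some active cells, keeping $J(\lambda h)=0$, until it vanishes on one of them. If
$h=0$ on some active cell, we use that cell alone.

Otherwise $\lambda h\ne0$, so it has at least $s$ sign changes. The sign of $h$
is constant on each $E_i$. Hence there are active cells $C_0<\dots<C_s$ on which
$h$ has alternating signs. The $s+1$ vectors $J(h\one_{C_j})\in\RR^s$ satisfy a
nontrivial linear relation, with coefficients $c_j$. The function
$\sum c_jh\one_{C_j}$ must have $s$ sign changes, so the $c_j$ are nonzero and
all have one sign. We lower $\lambda$ on $C_j$ at the rate $|c_j|$.

Each step exhausts a cell, so we reach $\lambda=0$ in finitely many steps.
Parametrize the process by $\tau=\int(1-\lambda)\in[0,2]$. The functions
\[
\ell_i(\tau)=\int_{E_i}(1-\lambda)\,dt
\]
are nondecreasing and $1$-Lipschitz, and their sum is $\tau$.

Remove from each $E_i$ the interval of length $\ell_i(\tau)$ at its marked end,
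and call the remaining set $U_\tau$. The indicator of $U_\tau$ differs from
$\lambda$ on at most $p$ cells. So $J(h\one_{U_\tau})=O(\eta)$, uniformly in
$\tau$. Now let $\eta\to0$. By the Arzel\`a--Ascoli theorem the functions
$\ell_i$ converge uniformly along a subsequence, and their limits define the
required family. \qed

\end{document}
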